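# An elementary regret analysis for targeting under network interference

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Wang, Bastani, Bastani and Ren (2026). When the interference network is known, their successive elimination algorithm has regret $\tilde O(\sqrt T\sum_j\sqrt{\rho_j})$, where $\rho_j$ counts the individuals affected by individual $j$. We keep the algorithm, its tuning and the assumptions unchanged. The original proof bounds the spectrum of a random Gram matrix by matrix concentration. We need only the length of one regression residual at a time, which follows from Pythagoras' theorem and the scalar Hoeffding inequality. One identity then covers both phases of the algorithm, and the regret is bounded by geometric series. The same scalar inequality also gives their two guarantees for unknown networks.

## 1 Introduction

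A targeting policy decides who in a population receives an intervention. Consider a retailer that sends out coupons every week. A coupon changes what its recipient buys, and it may also change what her friends buy. Whether it is worth sending depends on the sum of these effects, which the retailer must learn while the campaign runs.

This is harder under *network interference* than without it, because each observed outcome mixes the effects of several treatments. Wang et al. (2026) determine the cost of learning in a sparse linear model. For a known network, they attain the optimal regret, up to logarithms, by running one least-squares regression per individual. Much of their proof goes into showing that these random regressions are well conditioned.

In this paper, we show that this step can be bypassed. The algorithm adds up one coefficient from each of several regressions with independent noise. Only the variances of single coefficients matter, and each is determined by the distance from one vector to one subspace.

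### 1.1 Our contributions

Theorems are numbered as in Wang et al. (2026). The algorithms and rates are theirs, and our contribution is in the proofs.

1. *A simpler proof of the main theorem.* We prove Theorem 3, the optimal bound for a known network, at full strength and with an explicit constant. The whole proof is in Appendices A.2 and B. Its only concentration tool is the scalar inequality (1).
2. *The other upper bounds by the same tool.* Theorem 4 follows from the same regret accounting. For Theorem 5, we observe that the claim is trivial unless the exploration period is long enough to control the Gram matrix entry by entry. This removes the restricted eigenvalue lemma, its covering argument and the condition on the horizon.

For completeness we include the lower bounds, Theorems 1 and 2. There we follow the original argument, merging the two proofs and omitting one step. Table 1 compares the two proofs of the main theorem.

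| Step | Wang et al. (2026) | This paper |
|---|---|---|
| Random design | Matrix Bernstein inequality, a centering correction, Weyl's inequality | Pythagoras' theorem and (1) |
| Estimation error | Separate analyses of the two phases; pseudoinverse row norms; separate bounds for the noise and its sample mean | One identity and one event for both phases |
| Regret | Elimination times, three cases, gap-dependent bounds balanced against trivial ones | Summing the thresholds |

*Table 1: Ingredients of the two proofs of Theorem 3.*

**Prior work on the regret bound.** The original proof is the only earlier one that we know of. It shows that all eigenvalues of each centered Gram matrix are at least half the batch size, using the matrix Bernstein inequality (Tropp, 2015). We keep its outline, a confidence event followed by a deterministic regret bound, and its treatment of spillovers as bounded noise during the warm-up. We neither prove nor use an eigenvalue bound.

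### 1.2 Notations

Let $[k]=\{1,\dots,k\}$, let $\mathbf 1$ be the all-ones vector, and let $\|\cdot\|$ be the Euclidean norm. A random variable $\xi$ is *1-subgaussian* if $\mathbb E e^{u\xi}\le e^{u^2/2}$ for all real $u$. A uniform sign is an example. If a vector $\xi$ has independent 1-subgaussian entries and $v$ is independent of $\xi$, then Hoeffding's inequality states that

$$
\mathbb P\big(|\langle \xi,v\rangle|>h\|v\|\big)\le 2e^{-h^2/2}\qquad(h>0).\tag{1}
$$

To see this, condition on $v\ne0$ and apply Markov's inequality to $\exp(\pm h\langle\xi,v\rangle/\|v\|)$.

## 2 Problem formulation

There are $d$ individuals and $T\ge2$ rounds. In round $t$, a policy $\pi$ uses past observations and its own randomness to choose $a_t\in\{\pm1\}^d$. It then observes

$$
Y_t=X^*a_t+\epsilon_t\in\mathbb R^d .
$$

The matrix $X^*$ is unknown, and the $\epsilon_{t,i}$ are independent and 1-subgaussian.

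**Assumption 1 (Boundedness).** $|X^*_{i\cdot}a|\le1$ for all $i$ and all $a\in\{\pm1\}^d$. Equivalently, $\|X^*_{i\cdot}\|_1\le1$ for all $i$.

**Assumption 2 (Row sparsity).** Each row of $X^*$ has at most $s$ nonzero entries, where $1\le s\le d$.

Write $S$ for the support of $X^*$, $S_i$ for the support of row $i$, and $C_j$ for the support of column $j$. Set $\rho_j=|C_j|$ and $\theta_j=\sum_iX^*_{ij}$, so that $|\theta_j|\le\rho_j$ and $\|\theta\|_1\le d$. The total mean reward of action $a$ is $\langle\theta,a\rangle$. The regret against the best action is therefore

$$
\mathsf{regret}_{X^*}(\pi)=\sum_{t=1}^T\sum_{j=1}^d\big(|\theta_j|-\theta_ja_{t,j}\big).
$$

Coordinate $j$ costs $2|\theta_j|$ in a round where its sign is wrong, and nothing otherwise. No round costs more than $2d$.

### 2.1 Additional related work

The ingredients of our proofs are classical and come from the following lines of work.

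**Regression on residuals.** Expressing a least-squares coefficient through the residual of its regressor is due to Frisch and Waugh (1933) and Lovell (1963). Splitting the error of such a linear estimator into noise and a contribution from the other columns is also the starting point of Zhang and Zhang (2014).

**Distances to subspaces.** Studying a random matrix through the distance from one row or column to the span of the others is standard in random matrix theory (Tao and Vu, 2006, 2010). We need only a crude estimate, because our subspaces have small dimension.

**Sparse regression.** The Lasso calculation for Theorem 5 is a version of the mutual coherence argument of Lounici (2008). The algorithm it concerns builds on Hao et al. (2020).

**Bandits with and without interference.** For successive elimination, see Even-Dar et al. (2006). Charging a batch to the confidence width of the previous batch is a standard device (Lattimore and Szepesvári, 2020). Agarwal et al. (2024) study nonlinear interference, and Gleich et al. (2026) bound Bayesian regret for unknown networks.

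## 3 Baseline: learning from the total reward

Let $\mathbb M(S)$ be the set of matrices with support $S$ that satisfy Assumption 1. The first result gives the cost of discarding individual outcomes.

**Theorem 1.** *Let the noise be standard normal and let $S$ satisfy Assumption 2. Every policy that observes only the totals $\mathbf 1^\top Y_t$ satisfies*

$$
\sup_{X\in\mathbb M(S)}\mathbb E[\mathsf{regret}_X(\pi)]\ge\frac14\sum_{j=1}^d\min\Big\{\sqrt{Td},\frac{2T\rho_j}{s}\Big\}.
$$

The proof is in Appendix A.1.

## 4 Our analysis: one column at a time

We now allow the policy to observe all of $Y_t$. We state the lower bound first, and then treat the three algorithms in order of decreasing knowledge of the network.

### 4.1 Regret lower bound

**Theorem 2.** *Let the noise be standard normal and let $S$ satisfy Assumption 2. Every policy satisfies*

$$
\sup_{X\in\mathbb M(S)}\mathbb E[\mathsf{regret}_X(\pi)]\ge\frac14\sum_{j=1}^d\min\Big\{\sqrt{T\rho_j},\frac{2T\rho_j}{s}\Big\}.
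$$

This is also proved in Appendix A.1. When $T\ge ds$, the right side equals $\frac14\sqrt T\sum_j\sqrt{\rho_j}$.

### 4.2 Regret with full support knowledge

Divide the rounds into $M=\lceil\log_2(T/2+1)\rceil$ consecutive batches $D_1,\dots,D_M$, with $|D_m|=2^m$ for $m<M$ and $|D_M|\le2^M$. Note that $M-1\le\log_2T$ and $2^M\le2T$. Both elimination algorithms of Wang et al. have the following form, with thresholds $w_{j,m}\ge0$.

> **Algorithm 1 (Successive elimination).** Set $U_0=[d]$. For $m=1,\dots,M$:
>
> 1. In each round of $D_m$, play fresh independent uniform signs on $U_{m-1}$ and the committed signs elsewhere.
> 2. For each $j\in U_{m-1}$, compute an estimate $\hat\theta_j^{(m)}$ from this batch.
> 3. Set $U_m=\{j\in U_{m-1}:|\hat\theta_j^{(m)}|\le w_{j,m}\}$. Commit each $j\in U_{m-1}\setminus U_m$ permanently to $\operatorname{sign}(\hat\theta_j^{(m)})$.

The estimates from batch $M$ affect no action. The policy $\pi_{\mathsf{nsefs}}$ knows $S$ and uses $\hat\theta_j^{(m)}=\sum_{i\in C_j}\hat X_{ij}$, computed in one of two ways.

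**Warm-up phase ($m<m_0$).** The threshold is $w_{j,m}=\rho_j\tau_m$, and

$$
\hat X_{ij}=\frac1{|D_m|}\sum_{t\in D_m}a_{t,j}Y_{t,i}.\tag{2}
$$

**OLS phase ($m\ge m_0$).** The threshold is $w_{j,m}=\sqrt{\rho_j}\,\tau_m$. The $\hat X_{ik}$ are the least-squares coefficients of $Y_{t,i}$ on $(a_{t,k})_{k\in S_i\cap U_{m-1}}$ and an intercept, over $t\in D_m$. Including an intercept is equivalent to centering the data within the batch. Any minimizer may be used.

**Theorem 3 (Main theorem).** *Let Assumptions 1 and 2 hold. For $\delta\in(0,1)$, put*

$$
K=\log\frac{8ds\log_2T}{\delta},\qquad L=\log\frac{16d^2\log_2T}{\delta},
$$

*and choose $m_0=\min\{\lceil\log_2(128sK)\rceil,M\}$ and $\tau_m=8\sqrt{L/2^m}$. With probability at least $1-\delta$,*

$$
\mathsf{regret}_{X^*}(\pi_{\mathsf{nsefs}})\le170\sqrt{LT}\sum_{j=1}^d\sqrt{\rho_j}+1920\sqrt{sKL}\sum_{j=1}^d\rho_j.\tag{3}
$$

*In particular, if $T\ge ds$, then with the same probability*

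$$
\mathsf{regret}_{X^*}(\pi_{\mathsf{nsefs}})\le2090\,\log\Big(\frac{16d^2s\log_2T}{\delta}\Big)\sqrt T\sum_{j=1}^d\sqrt{\rho_j}.\tag{4}
$$

Inequality (4) is the statement of Wang et al. The proof is in Appendix A.2, and its idea is as follows. In a batch of $n$ rounds, the treatments of an uncommitted individual form a sign vector of squared length $n$. The other regressors span at most $s$ orthonormal directions, and by (1) each direction removes at most $4L$ from that squared length. After the warm-up we have $n\ge8sL$, so at least $n/2$ remains. Adjusting for the other treatments therefore at most doubles the noise variance.

**Corollary 1 (Expected regret).** *If $T\ge ds$ and $\delta=1/(dT)$, then*

$$
\mathbb E[\mathsf{regret}_{X^*}(\pi_{\mathsf{nsefs}})]\le2092\,\log(16d^3sT\log_2T)\sqrt T\sum_{j=1}^d\sqrt{\rho_j}.
$$

*Proof.* The regret is zero if $X^*=0$. Otherwise $\sum_j\sqrt{\rho_j}\ge1$, and the event on which (4) fails contributes at most $2dT\delta=2$. ∎

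This matches Theorem 2 up to the logarithm.

### 4.3 Regret with partial support knowledge

The policy $\pi_{\mathsf{nse}}$ knows only the sizes $\rho_j$. It runs Algorithm 1 with $w_{j,m}=\rho_j\tau_m$, the estimates (2), and

$$
\hat\theta_j^{(m)}=\sum_{i:\,|\hat X_{ij}|>\tau_m/8}\hat X_{ij}.
$$

**Theorem 4.** *Let Assumptions 1 and 2 hold. For $\delta\in(0,1)$, put $L'=\log(4d^2\log_2(T)/\delta)$ and $\tau_m=16\sqrt{L'/2^{m-1}}$. With probability at least $1-\delta$,*

$$
\mathsf{regret}_{X^*}(\pi_{\mathsf{nse}})\le480\sqrt{L'T}\sum_{j=1}^d\rho_j.
$$

The proof is in Appendix A.3.

### 4.4 Regret without support information

The policy $\pi_{\mathsf{netc}}$ plays independent uniform signs for $T_1=\min\{\lceil(sT)^{2/3}\rceil,T\}$ rounds. For each $i$, it then computes a Lasso estimate

$$
\hat X_{i\cdot}\in\arg\min_{\gamma\in\mathbb R^d}\ \frac1{2T_1}\sum_{t=1}^{T_1}\big(Y_{t,i}-\langle\gamma,a_t\rangle\big)^2+\lambda\|\gamma\|_1 .
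$$

From then on it plays the signs of $\hat\theta_j=\sum_i\hat X_{ij}$, breaking ties arbitrarily.

**Theorem 5.** *Let Assumptions 1 and 2 hold. For $\delta\in(0,1)$, put $L''=\log(2d^2/\delta)$ and $\lambda=4\sqrt{2L''}\,(sT)^{-1/3}$. With probability at least $1-\delta$,*

$$
\mathsf{regret}_{X^*}(\pi_{\mathsf{netc}})\le100\,d\,(sT)^{2/3}\sqrt{2L''}.
$$

The proof is in Appendix A.4. The original statement also assumes $T\gtrsim s^{1/2}\log^2(d/\delta)$, which is not needed here.

## 5 Conclusion

This paper derives the three regret guarantees of Wang et al. (2026) from one scalar tail bound. For the main theorem, it suffices that each treatment vector keeps half of its squared length after the other regressors are projected out. We end with a limitation and an open direction.

**Independent treatments.** The argument relies on randomizing each treatment independently of the others. It does not directly cover designs with a budget constraint.

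**Future directions.** The gaps between Theorem 2 and Theorems 4 and 5 are unchanged by our analysis. It would be interesting to know whether scalar arguments also suffice to close them.

## A Proof of main theorems

### A.1 Proof of Theorems 1 and 2

We apply the method of Assouad (1983) to the instances of Wang et al. Put $\kappa_j=d$ for Theorem 1 and $\kappa_j=\rho_j$ for Theorem 2, and let

$$
g_j=\min\Big\{\tfrac12\sqrt{\kappa_j/T},\ \rho_j/s\Big\}.
$$

For $\sigma\in\{\pm1\}^d$, define $X^\sigma_{ij}=\sigma_jg_j/\rho_j$ on $S$ and $X^\sigma_{ij}=0$ elsewhere. The entries have size at most $1/s$, so $X^\sigma\in\mathbb M(S)$. The column sums are $\sigma_jg_j$.

Let $\mathbb P_\sigma$ be the law of the actions and observations. Fix $j$ with $\rho_j>0$, and obtain $\sigma'$ by flipping $\sigma_j$. Normal laws with covariance $cI$ and means $\mu,\mu'$ have Kullback–Leibler divergence $\|\mu-\mu'\|^2/(2c)$. So for any action, the divergence between the two laws of one observation is $2g_j^2/\kappa_j$. By the chain rule,

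$$
\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma'})=2Tg_j^2/\kappa_j\le\tfrac12.
$$

Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ gives, for every $t$,

$$
\mathbb P_\sigma(a_{t,j}\ne\sigma_j)+\mathbb P_{\sigma'}(a_{t,j}\ne\sigma'_j)\ge1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\ge\tfrac12.
$$

For uniform $\sigma$, the sign $a_{t,j}$ is therefore wrong with probability at least $1/4$, at cost $2g_j$. The average regret is at least $\frac T2\sum_jg_j$, which is the stated bound in both cases. ∎

### A.2 Proof of Theorem 3

For a run of Algorithm 1, define the event

$$
\mathcal E=\Big\{|\hat\theta_j^{(m)}-\theta_j|\le w_{j,m}/2\ \text{ for all }1\le m<M\text{ and }j\in U_{m-1}\Big\}.
$$

We use two lemmas, proved in Appendix B.

**Lemma 1.** *For $\pi_{\mathsf{nsefs}}$ with the parameters of Theorem 3, $\mathbb P(\mathcal E)\ge1-\delta$.*

**Lemma 2.** *On $\mathcal E$, coordinate $j$ contributes at most $4\rho_j+6\sum_{m=1}^{M-1}2^mw_{j,m}$ to the regret of Algorithm 1.*

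We have $6\cdot2^m\tau_m=48\sqrt L\,2^{m/2}$ and

$$
\sum_{m=0}^{k-1}2^{m/2}\le\tfrac52\,2^{k/2}.\tag{5}
$$

Absorb $4\rho_j$ as the term $m=0$ of the warm-up sum. On $\mathcal E$, coordinate $j$ then costs at most

$$
120\sqrt L\,\Big(\rho_j2^{m_0/2}+\sqrt{\rho_j}\,2^{M/2}\Big).
$$

Since $2^{m_0}\le256sK$ and $2^M\le2T$, summing over $j$ gives (3).

If $T\ge ds$, then $\rho_j\sqrt s\le\sqrt{\rho_jT}$, because $\rho_j\le d$. Each of $1$, $K$ and $L$ is at most the logarithm in (4). Hence (3) implies (4). ∎

### A.3 Proof of Theorem 4

Fix $m<M$, condition on the earlier batches, and fix $j\in U_{m-1}$ and $i\in[d]$. In the notation of (6) below, with $n=2^m$,

$$
n(\hat X_{ij}-X^*_{ij})=\langle x_j,b_i\rangle+\langle x_j,e_i\rangle .
$$

Here $x_j$ is independent of $b_i$ and $e_i$, and $\|b_i\|\le\|x_j\|=\sqrt n$. Apply (1) to each term with $h=\sqrt{2L'}$. Outside an event of probability $4d^2\log_2(T)e^{-L'}=\delta$, we obtain for all such $m,j,i$ that

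$$
|\hat X_{ij}-X^*_{ij}|\le2h/\sqrt n=\tau_m/8 .
$$

Thresholding then discards every $i\notin C_j$, and leaves an error of at most $\tau_m/4$ for each $i\in C_j$. Thus $\mathcal E$ holds. By Lemma 2 and (5), coordinate $j$ costs at most

$$
96\sqrt{2L'}\,\rho_j\sum_{m=0}^{M-1}2^{m/2}\le480\rho_j\sqrt{L'T}.\qquad∎
$$

### A.4 Proof of Theorem 5

It suffices to bound the regret by $2dT_1+24ds\lambda T$, since this is at most $(4+96\sqrt{2L''})\,d(sT)^{2/3}$. If $T_1=T$ or $s\lambda>1/4$, the trivial bound $2dT$ already does so. Assume therefore that $T_1\ge(sT)^{2/3}$ and $s\lambda\le1/4$.

Put

$$
G=\frac1{T_1}\sum_{t\le T_1}a_ta_t^\top,\qquad u_i=\frac1{T_1}\sum_{t\le T_1}\epsilon_{t,i}a_t .
$$

The diagonal entries of $G$ equal one. Apply (1) with $h=\lambda\sqrt{T_1}/2\ge\sqrt{8L''}$. Outside an event of probability at most $4d^2e^{-4L''}\le\delta$, every entry of $G-I$ and of each $u_i$ has size at most $\lambda/2$.

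Fix $i$ and let $\Delta=(\hat X_{i\cdot}-X^*_{i\cdot})^\top$. Comparing the Lasso objective at $\hat X_{i\cdot}$ and $X^*_{i\cdot}$ gives the middle inequality in

$$
\|\Delta\|_1-2\sum_{k\in S_i}|\Delta_k|\le\|\hat X_{i\cdot}\|_1-\|X^*_{i\cdot}\|_1\le\frac{\langle u_i,\Delta\rangle}{\lambda}\le\frac{\|\Delta\|_1}2 .
$$

Hence $\|\Delta\|_1\le4s\|\Delta\|_\infty$. The first-order optimality condition gives $\|G\Delta-u_i\|_\infty\le\lambda$, so

$$
\|\Delta\|_\infty\le\|G\Delta\|_\infty+\|(G-I)\Delta\|_\infty\le\tfrac32\lambda+\tfrac12\lambda\|\Delta\|_1 .
$$

Together these give $\|\Delta\|_1\le6s\lambda+\frac12\|\Delta\|_1$, that is, $\|\Delta\|_1\le12s\lambda$. Summing over rows yields $\|\hat\theta-\theta\|_1\le12ds\lambda$.

A wrong committed sign requires $|\theta_j|\le|\hat\theta_j-\theta_j|$. Each round after exploration therefore costs at most $24ds\lambda$, and exploration costs at most $2dT_1$. ∎

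## B Proofs of supporting lemmas

### B.1 Proof of Lemma 1

Fix $m<M$, condition on the earlier batches, and fix $j\in U_{m-1}$. Put $n=2^m$ and $h=2\sqrt L$, so that $h/\sqrt n=\tau_m/4$. Let $x_k,y_i,e_i\in\mathbb R^n$ list the values $a_{t,k},Y_{t,i},\epsilon_{t,i}$ over $t\in D_m$. Then

$$
y_i=X^*_{ij}x_j+b_i+e_i,\qquad b_i=\sum_{k\ne j}X^*_{ik}x_k,\tag{6}
$$

and $\|b_i\|\le\sqrt n$ by Assumption 1. For $i\in C_j$, let

$$
V_i=\operatorname{span}\big(\{\mathbf 1\}\cup\{x_k:k\in S_i\setminus\{j\}\}\big).
$$

This space contains $b_i$ and has dimension at most $s$. Let $B_i$ be its orthonormal basis obtained from the listed vectors by Gram–Schmidt.

**An identity for the error.** Set $r_i=x_j$ in the warm-up phase. In the OLS phase, let $r_i$ be the component of $x_j$ orthogonal to $V_i$. In both phases $\langle r_i,x_j\rangle=\|r_i\|^2$, and

$$
\langle r_i,y_i\rangle=\hat X_{ij}\|r_i\|^2.\tag{7}
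$$

In the warm-up phase, (7) is the definition (2). In the OLS phase, every committed $x_k$ equals $\pm\mathbf 1$, so the regressors other than $x_j$ span exactly $V_i$. Thus $y_i-\hat X_{ij}x_j$ is a vector in $V_i$ plus the least-squares residual, which is orthogonal to both $x_j$ and $V_i$. Both summands are orthogonal to $r_i$, which proves (7).

Put $z_i=r_i/\|r_i\|^2$, with $z_i=0$ if $r_i=0$. Whenever all the $r_i$ are nonzero, (6) and (7) give

$$
\hat\theta_j^{(m)}-\theta_j=\sum_{i\in C_j}\langle z_i,b_i\rangle+\sum_{i\in C_j}\langle z_i,e_i\rangle.\tag{8}
$$

**One event for both phases.** The uniform sign vector $x_j$ is independent of the other $x_k$, and hence of $b_i$ and $B_i$. The noise in the batch is independent of all actions in the batch, and hence of the $z_i$. So by (1), each of the following inequalities fails with probability at most $2e^{-2L}$:

$$
|\langle x_j,v\rangle|\le h\|v\|\qquad\big(i\in C_j,\ v\in B_i\cup\{b_i\}\big),\tag{9}
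$$

$$
\Big|\sum_{i\in C_j}\langle z_i,e_i\rangle\Big|\le h\Big(\sum_{i\in C_j}\|z_i\|^2\Big)^{1/2}.\tag{10}
$$

There are at most $d(s+1)+1\le3d^2$ of them. Taking a union bound over $j$ and $m$ as well, they all hold except with probability at most $6d^3\log_2(T)e^{-2L}\le\delta$. We work on this event.

**Warm-up phase.** Here $z_i=x_j/n$. By (8), (9) and (10),

$$
|\hat\theta_j^{(m)}-\theta_j|\le(\rho_j+\sqrt{\rho_j})\,h/\sqrt n\le\rho_j\tau_m/2 .
$$

**OLS phase.** Since $m_0\le m<M$ and $L\le2K$, we have $n\ge128sK\ge2sh^2$. By Pythagoras' theorem and (9),

$$
\|r_i\|^2=n-\sum_{v\in B_i}\langle x_j,v\rangle^2\ge n-sh^2\ge n/2 .
$$

So (8) applies, and $\|z_i\|^2\le2/n$. The first sum in (8) vanishes because $b_i\in V_i$. By (10),

$$
|\hat\theta_j^{(m)}-\theta_j|\le h\sqrt{2\rho_j/n}\le\sqrt{\rho_j}\,\tau_m/2.\qquad∎
$$

### B.2 Proof of Lemma 2

Work on $\mathcal E$. The first batch has two rounds, so coordinate $j$ costs at most $4|\theta_j|\le4\rho_j$ there. Now let $m<M$ and $j\in U_{m-1}$.

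If $j\notin U_m$, then $|\hat\theta_j^{(m)}|>w_{j,m}\ge|\hat\theta_j^{(m)}-\theta_j|$. The committed sign is correct, and $j$ costs nothing afterwards.

If $j\in U_m$, then $|\theta_j|\le\frac32w_{j,m}$. In batch $m+1$, coordinate $j$ therefore costs at most $2^{m+1}\cdot2|\theta_j|\le6\cdot2^mw_{j,m}$.

Summing over $m$ proves the lemma. ∎
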